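# Entropy Inequalities for the Integrated Log Check Loss in Globally Concerned Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Globally concerned quantile regression selects variables by an information criterion whose measure of fit is the logarithm of the minimal check loss, integrated over quantile levels. We show that this quantity, integrated over (0, 1), obeys sharp counterparts of classical inequalities for Shannon entropy. They hold for every nonconstant integrable response, discrete or continuous. For normal covariates, the reduction achieved by linear quantile regression never exceeds the mutual information, even if the model is misspecified. The quantity also satisfies an entropy power inequality and is monotone along the central limit theorem.

We deduce a finite-sample bound on spurious fit by normal covariates, valid for every nonconstant response vector. We then treat a longitudinal location-shift log-contrast model with independent isotropic logistic normal compositions, where $s$ of $p$ components are relevant and $s\log(p/s)$ is proportional to the sample size. With a suitable penalty, the exact minimizer of the criterion recovers the support with $o_p(s)$ errors. It does so up to the information-theoretic limit for independent normal errors, and strictly beyond the limit of scale-invariant least squares methods for every non-normal error law with finite variance.

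**Key words and phrases:** Compositional covariates; Entropy power inequality; Generalized information criterion; Mutual information; Quantile regression

## 1. Introduction

Information criteria are a standard means of choosing among high-dimensional regression models. In quantile regression (Koenker and Bassett, 1978), the negative log-likelihood is usually replaced by the logarithm of the minimal check loss $\hat\sigma(\tau)$ (for example, Lee et al., 2014). To select one model for a continuum $\Delta$ of quantile levels, Zheng et al. (2015) based a generalized information criterion (GIC) on $\int_\Delta\log\hat\sigma(\tau)\,d\tau$. Ma et al. (2023) carried this criterion to longitudinal log-contrast models with compositional covariates and proved its selection consistency. More recently, Jacobson et al. (2026) obtained consistent GIC tuning for globally concerned estimators with folded concave penalties, and Du et al. (2026) developed faster algorithms for the compositional model.

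The fit term of a likelihood criterion estimates an entropy, and the gain from adding covariates estimates a mutual information. The fit term of the GIC has no such evident meaning. It averages the profile log-likelihoods of a continuum of mutually incompatible asymmetric Laplace models. The consistency results above do not address this point, because they rest on local arguments under conditions that imply $s\log p=o(n)$. The same holds for the theory of spurious fit in $L_1$ regression (Fan and Zhou, 2016). The information-theoretic limit of selection at a fixed signal-to-noise ratio lies outside this range, at $n$ proportional to $s\log(p/s)$ (Scarlett and Cevher, 2017; Reeves et al., 2019).

In this work, we ask whether the integrated log check loss is an information quantity in its own right. For $\Delta=(0,1)$, we find that it is, in two senses.

First, if the covariates are normal, then the gain from linear quantile regression is at most the mutual information between response and covariates, with equality under joint normality. The corresponding bound for least squares is classical (Cover and Thomas, 2006). Here the constant remains one although a separate slope is fitted at every level. The response need only be integrable and nonconstant, and the fitted hyperplanes may cross.

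Second, the functional satisfies the analogues of the entropy power inequality (Shannon, 1948; Stam, 1959), of its subset versions (Artstein et al., 2004; Madiman and Barron, 2007; Madiman and Ghassemi, 2019), and of the concavity theorem of Costa (1985). Unlike differential entropy, it is finite for nonconstant discrete laws with a mean. Our inequalities therefore apply directly to empirical distributions.

Together, these results allow us to analyze the GIC at the information-theoretic scale. The first limits what irrelevant covariates can gain, and the second bounds from below what is lost by omitting relevant ones. We carry this out for a location-shift model with independent isotropic logistic normal compositions. There, least squares performs as if the errors were normal, a phenomenon known in coding theory (Lapidoth, 1996). With a suitable penalty, the GIC reaches the least squares limit for normal errors and exceeds it for every other law with finite variance. This resembles the theorem of Chernoff and Savage (1958), but it holds at every fixed signal strength. To our knowledge, neither the inequalities nor this comparison have appeared before.

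The proof of the first inequality bounds the check loss from below by means of a uniform rank variable, as in the dual formulations of Gutenbrunner and Jurečková (1992) and Carlier et al. (2016). It borrows the passage from coin tosses to normal variables from Gross (1975), and the view of relative entropy as the cost of a drift from Borell (2000) and Lehec (2013). The new step is a random evolution of the rank for which two second-order terms cancel exactly. The second group of inequalities follows the heat flow scheme of Stam (1959), Dembo (1989) and Madiman and Barron (2007). In place of Fisher information we use the mean reciprocal of the Stein kernel (Stein, 1986), whose behavior under convolution is well known (Cacoullos et al., 1994; Courtade et al., 2019).

Section 2 defines the criterion and its population version. Section 3 states the results, Section 4 gives examples in closed form, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end of the article.

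## 2. Methodology

### 2.1 Longitudinal log-contrast model and information criterion

Suppose that $n$ subjects are each observed at $m$ visits, and let $N=nm$. At visit $t$ of subject $i$, we record a response $Y_{it}$ and a composition $\mathbf W_{it}$ with $p$ positive components. Let $\mathbf Z_{it}=\log\mathbf W_{it}$, taken componentwise. When the intercept is the only regular covariate, the model of Ma et al. (2023) is

$$
Q_{Y_{it}}(\tau\mid\mathbf W_{it})=\alpha_0(\tau)+\mathbf Z_{it}^\top\boldsymbol\beta_0(\tau),\qquad \sum_{j=1}^p\beta_{0j}(\tau)=0. \tag{2.1}
$$

Let $\rho_\tau(x)=x(\tau-1\{x\le0\})$. For a nonempty set $S\subset\{1,\dots,p\}$, let $\hat\sigma_S(\tau)$ be the minimum of $N^{-1}\sum_{i,t}\rho_\tau(Y_{it}-a-\mathbf Z_{it}^\top\boldsymbol\beta)$ over $a\in\mathbb R$ and zero-sum vectors $\boldsymbol\beta$ supported on $S$. We study their criterion with these unpenalized fits and with $\Delta=(0,1)$:

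$$
\mathrm{GIC}(S)=\int_0^1\log\hat\sigma_S(\tau)\,d\tau+(|S|-1)\phi_n. \tag{2.2}
$$

Let $\hat S$ be any minimizer of (2.2) over $1\le|S|\le\kappa$.

### 2.2 Check entropy

For an integrable random variable $Y$ and an integrable random vector $\mathbf X$, define

$$
\sigma_Y(\tau)=\inf_aE\rho_\tau(Y-a),\qquad \sigma_{Y\mid\mathbf X}(\tau)=\inf_{a,\mathbf b}E\rho_\tau(Y-a-\mathbf b^\top\mathbf X),
$$

$$
\mathcal H(Y)=\int_0^1\log\sigma_Y(\tau)\,d\tau,\qquad \mathcal H(Y\mid\mathbf X)=\int_0^1\log\sigma_{Y\mid\mathbf X}(\tau)\,d\tau .
$$

We call $\mathcal H(Y)$ the *check entropy* of $Y$. It is finite whenever $Y$ is nonconstant, and $\mathcal H(a+cY)=\mathcal H(Y)+\log|c|$ for $c\neq0$. The conditional version refers to the best linear fit at each level and may equal $-\infty$. For a data vector $\mathbf y$ and a design matrix $\mathbb X$, we write $\mathcal H(\mathbf y)$ and $\mathcal H(\mathbf y\mid\mathbb X)$ for the values under the empirical distribution.

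Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, independent of the other variables unless stated otherwise. Since $\sigma_G(\Phi(z))=\varphi(z)$, we have $\mathcal H(G)=-\frac12\log(2\pi e)$. We therefore define the *check entropy power*

$$
\mathcal N(Y)=2\pi e\,\exp\{2\mathcal H(Y)\},
$$

which equals the variance when $Y$ is normal.

## 3. Theoretical Results

Write $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information. Theorem 1 bounds the gain from linear quantile regression without assuming any model.

**Theorem 1.** *Let $Y$ be integrable and nonconstant, let $\mathbf X$ be an integrable random vector in $\mathbb R^k$, and let $\gamma$ be any nonsingular normal distribution on $\mathbb R^k$. Then*

$$
\mathcal H(Y)-\mathcal H(Y\mid\mathbf X)\le D(P_{Y,\mathbf X}\,\|\,P_Y\otimes\gamma).
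$$

*In particular, if $\mathbf X$ has a nonsingular normal distribution, then*

$$
\mathcal H(Y)-\mathcal H(Y\mid\mathbf X)\le I(Y;\mathbf X), \tag{3.1}
$$

*with equality when $(Y,\mathbf X)$ is jointly normal.*

Let $R^1(\tau)=1-\sigma_{Y\mid\mathbf X}(\tau)/\sigma_Y(\tau)$ be the goodness-of-fit index of Koenker and Machado (1999). Then (3.1) reads

$$
-\int_0^1\log\{1-R^1(\tau)\}\,d\tau\le I(Y;\mathbf X).
$$

Normality cannot simply be dropped from (3.1). If $X=Y$ is a fair coin, the left side is infinite and the right side is $\log2$.

Theorem 2 describes the behavior of check entropy under convolution.

**Theorem 2.** *Let $Y_1,\dots,Y_d$ be independent, integrable and nonconstant.*

(a) *Let $\alpha_A\ge0$ be weights on the nonempty subsets of $\{1,\dots,d\}$ such that $\sum_{A\ni i}\alpha_A=1$ for every $i$. Then*

$$
\mathcal N\Big(\sum_{i=1}^dY_i\Big)\ge\sum_A\alpha_A\,\mathcal N\Big(\sum_{i\in A}Y_i\Big).
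$$

*In particular, $\mathcal N(Y_1+Y_2)\ge\mathcal N(Y_1)+\mathcal N(Y_2)$. For identically distributed summands, $\mathcal H(d^{-1/2}\sum_{i\le d}Y_i)$ is nondecreasing in $d$.*

(b) *The function $t\mapsto\mathcal N(Y_1+\sqrt t\,G)$ is increasing and concave on $[0,\infty)$.*

(c) *If $\operatorname{Var}(Y_1)<\infty$, then $\mathcal N(Y_1)\le\operatorname{Var}(Y_1)$, with equality if and only if $Y_1$ is normal.*

Normal summands give equality in (a). Now let $\epsilon$ be an integrable, nonconstant error. The loss from omitting a normal signal of variance $v$ can be measured by least squares, by check entropy, or by mutual information:

$$
\Gamma_{\rm LS}(v)=\tfrac12\log\Big\{1+\frac v{\operatorname{Var}(\epsilon)}\Big\},\qquad
\Gamma(v)=\mathcal H(\epsilon+\sqrt v\,G)-\mathcal H(\epsilon),\qquad
\Gamma_{\rm MI}(v)=I(\epsilon+\sqrt v\,G;G).
$$

**Corollary 1.** *For every $v>0$,*

$$
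\tfrac12\log\{1+v/\mathcal N(\epsilon)\}\le\Gamma(v)\le\Gamma_{\rm MI}(v).
$$

*If $\operatorname{Var}(\epsilon)<\infty$, then $\Gamma_{\rm LS}(v)\le\Gamma(v)$, with strict inequality unless $\epsilon$ is normal. In that case $\mathcal N(\epsilon)$ also lies between the Shannon entropy power and the variance of $\epsilon$.*

Theorem 3 is a finite-sample form of Theorem 1. The response vector in it is arbitrary, so it covers ties, outliers and any within-subject dependence of the responses.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathbf y\in\mathbb R^N$ be fixed and nonconstant, and let $1\le k\le N$. Let the $N$ rows of $\mathbb X$ be independent draws from a nonsingular normal distribution on $\mathbb R^k$. Then, for all $x\ge0$ and all integers $M\ge2$,*

$$
\Pr\{\mathcal H(\mathbf y)-\mathcal H(\mathbf y\mid\mathbb X)\ge x\}\le\exp\Big\{-Nx+CN\frac{\log M}M+CMk(x+\log M)\Big\}.
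$$

For fixed $x$ and $k=o(N)$, letting $M$ grow slowly gives the bound $\exp\{-Nx+o(N)\}$, uniformly in $\mathbf y$. This is the exponent that Markov's inequality gives for a true likelihood ratio.

We turn to variable selection, under the following conditions.

**(C1)** $\mathbf W_{it}$ is proportional to $\exp(\boldsymbol\xi_{it})$, where the $\boldsymbol\xi_{it}$ are independent $N_p(\mathbf 0,\mathbf I)$ vectors.

**(C2)** $Y_{it}=\mathbf Z_{it}^\top\boldsymbol\beta_0+\epsilon_{it}$. The vectors $(\epsilon_{i1},\dots,\epsilon_{im})$ are independent of the $\boldsymbol\xi_{it}$ and are independent draws from a fixed law on $\mathbb R^m$. Each coordinate has the law of an integrable, nonconstant variable $\epsilon$.

**(C3)** For a fixed $v>0$, $\boldsymbol\beta_0$ belongs to the class $\mathcal B_n$ of zero-sum vectors with exactly $s$ nonzero entries, each of magnitude at least $\sqrt{v/s}$. The integer $s\ge2$ is even, $s\le\kappa=o(N)$, and

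$$
s/p\to0,\qquad s\log(p/s)/N\to r\in(0,\infty).
$$

Under (C1) every nonzero log-contrast is unbounded in both directions, so monotonicity in $\tau$ already forces the slopes in (2.1) to be constant. Condition (C3) covers fixed $s$ with exponentially large $p$, as well as polynomially large $p$ with $s$ of order $N/\log N$.

Let $S_0$ be the support of $\boldsymbol\beta_0$. A selector $\tilde S$ *recovers the support* if

$$
\sup_{\boldsymbol\beta_0\in\mathcal B_n}\Pr(|\tilde S\,\triangle\,S_0|>\eta s)\to0\quad\text{for every }\eta>0.
$$

For bounded $s$, this is exact selection consistency.

A *least squares selector* is any function of the pooled sample covariance matrix of the response and the log-ratios that is unchanged when the response is multiplied by a positive constant. Examples are best subset regression, criteria based on the log residual sum of squares with any size penalty, and the constrained Lasso of Lin et al. (2014) tuned along its path by such a criterion.

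**Theorem 4.** *Suppose that (C1)–(C3) hold.*

(a) *If $r<\Gamma(v)$ and $\phi_n=c\log(p/s)/N$ for a constant $1<c<\Gamma(v)/r$, then $\hat S$ recovers the support.*

(b) *If $\operatorname{Var}(\epsilon)<\infty$ and $r>\Gamma_{\rm LS}(v)$, then no least squares selector recovers the support.*

(c) *If the errors are also independent within subjects and $r>\Gamma_{\rm MI}(v)$, then no selector recovers the support.*

For independent normal errors the three thresholds coincide, so the GIC attains the information-theoretic limit. For every non-normal error law with finite variance, Corollary 1 shows that the interval $\Gamma_{\rm LS}(v)<r<\Gamma(v)$ is nonempty. On this interval the GIC succeeds and all least squares selectors fail. When $\log s=o(\log p)$, the proof also allows $\phi_n=c\log p/N$, which does not involve $s$.

## 4. Examples

Table 1 lists four error laws with unit variance. The entries follow by direct integration, and $\gamma_E$ is Euler's constant. The last column is the lower bound on $\Gamma(1)$ from Corollary 1, rounded down. In every row, $\Gamma_{\rm LS}(1)=\frac12\log2=0.346\ldots$

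**Table 1: Check entropy power and the guaranteed selection threshold**

| Error law | $\sigma_\epsilon(\tau)$ | $\mathcal N(\epsilon)$ | $\frac12\log\{1+1/\mathcal N(\epsilon)\}$ |
|---|---|---|---|
| Normal | $\varphi\{\Phi^{-1}(\tau)\}$ | $1$ | 0.346 |
| Uniform | $\sqrt3\,\tau(1-\tau)$ | $6\pi e^{-3}$ | 0.362 |
| Exponential | $-(1-\tau)\log(1-\tau)$ | $2\pi e^{-1-2\gamma_E}$ | 0.431 |
| Fair sign | $\min(\tau,1-\tau)$ | $\pi/(2e)$ | 0.502 |

In the setting of Theorem 4 with $v=1$ and exponential errors, the GIC thus needs asymptotically at least 19% fewer observations than any least squares selector. It achieves this without estimating the error density.

## 5. Discussions

Theorems 1 and 3 remain valid if the integrals are restricted to any measurable $\Delta\subset(0,1)$, because $\sigma_{Y\mid\mathbf X}\le\sigma_Y$ at every level. Our proofs of Theorems 2 and 4(a) use the whole interval.

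Theorem 4 concerns the exact minimizer of (2.2), and we make no claim about computing it. When $s$ grows, the theorem allows $o_p(s)$ selection errors. For non-normal errors, $r<\Gamma(v)$ is a sufficient condition that we have not shown to be necessary, and methods that use the error density can be more powerful (see Scarlett and Cevher, 2017).

The errors may be arbitrarily dependent within subjects in Theorem 4(a) and (b), but the compositions are independent across visits. Thresholds for serially correlated compositions, or for non-normal log-abundances, remain to be found.

## Supplementary Material

### S1. Preliminaries

Let $q$ be the quantile function of $Y$, and let $U$ be uniform on $(0,1)$. The infimum defining $\sigma_Y(\tau)$ is attained at $q(\tau)$, so

$$
\sigma_Y(\tau)=E[(\tau-1\{U\le\tau\})\,q(U)]. \tag{S1}
$$

If $Y'$ is independent of $Y$, conditioning on $Y'$ gives $\sigma_{Y+Y'}\ge\sigma_Y$. Also, $\sigma_Y(\tau)$ is 1-Lipschitz in the law of $Y$ for the Wasserstein distance $W_1$.

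For $M\ge2$, divide $(0,1)$ into $M$ equal cells with midpoints $\tau_j=(j-\frac12)/M$. For $\tau$ in cell $j$, put $\ell(\tau)=|\operatorname{logit}\tau-\operatorname{logit}\tau_j|$. Comparing slopes on each half-line gives

$$
e^{-\ell(\tau)}\rho_{\tau_j}\le\rho_\tau\le e^{\ell(\tau)}\rho_{\tau_j}. \tag{S2}
$$

Let $\ell_M=\int_0^1\ell$. The two end cells contribute $O(1/M)$, and the others contribute at most $2\log(M)/M$ in total. Hence $\ell_M\le C\log(M)/M$. By (S2), either $\sigma_{Y\mid\mathbf X}$ vanishes identically, or

$$
\Big|\mathcal H(Y\mid\mathbf X)-\frac1M\sum_{j=1}^M\log\sigma_{Y\mid\mathbf X}(\tau_j)\Big|\le\ell_M. \tag{S3}
$$

The same holds without covariates. In particular, $\mathcal H$ is $W_1$-continuous at every nonconstant integrable law.

### S2. Proof of Theorem 1

The following lemma is the main step.

**Lemma 1.** *Let $w>0$, $a$ and $\mathbf b$ be bounded measurable functions on $(0,1)$, with $\mathbf b$ taking values in $\mathbb R^k$ and $\log w$ integrable. With $\mathbf G\sim N_k(\mathbf 0,\mathbf I)$, define*

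$$
\Psi(y,\mathbf x)=\int_0^1w(\tau)\rho_\tau\{y-a(\tau)-\mathbf b(\tau)^\top\mathbf x\}\,d\tau,\qquad \Lambda(y)=-\log Ee^{-\Psi(y,\mathbf G)}.
$$

*Then every integrable, nonconstant $Y$ satisfies*

$$
E\Lambda(Y)\ge\mathcal H(Y)+1+\int_0^1\log w .
$$

*Proof.* Define

$$
\mathbf g(u)=\int_0^1(1\{u\le\tau\}-\tau)\,w(\tau)\mathbf b(\tau)\,d\tau.
$$

Then $\int_0^1\mathbf g=\mathbf 0$, and $\|\mathbf g(u)\|\le B$ for some constant $B$. For every $u$ and $x$, we have $\rho_\tau(x)\ge(\tau-1\{u\le\tau\})x$. Therefore, for any uniform variable $U$ defined jointly with an integrable pair $(Y,\mathbf X)$,

$$
E\Psi(Y,\mathbf X)\ge\int_0^1w(\tau)E[(\tau-1\{U\le\tau\})Y]\,d\tau+E[\mathbf g(U)^\top\mathbf X]. \tag{S4}
$$

We shall construct a suitable $\mathbf X$ and $U$.

*Step 1: a tilted random walk.* Take $\delta>0$ such that $\delta B<1$ and $\delta^{-2}$ is an integer, and let $L=k\delta^{-2}$. Let $\mathbf e_1,\dots,\mathbf e_L$ run cyclically through the $k$ coordinate vectors. For $\omega\in\{-1,1\}^L$, put

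$$
\mathbf X(\omega)=\delta\sum_{j=1}^L\omega_j\mathbf e_j,\qquad \Lambda_\delta(y)=-\log\Big\{2^{-L}\sum_\omega e^{-\Psi(y,\mathbf X(\omega))}\Big\}.
$$

By the central limit theorem, $\Lambda_\delta(y)\to\Lambda(y)$ as $\delta\to0$. Jensen's inequality gives $0\le\Lambda_\delta(y)\le C'(1+|y|)$, with $C'$ free of $\delta$. Hence $E\Lambda_\delta(Y)\to E\Lambda(Y)$.

Given $Y$, let $\omega$ have probabilities $2^{-L}\exp\{\Lambda_\delta(Y)-\Psi(Y,\mathbf X(\omega))\}$. Write $\mathbf X=\mathbf X(\omega)$ and $\nu_j=E(\omega_j\mid Y,\omega_1,\dots,\omega_{j-1})$. The divergence of a sign with mean $\nu$ from a fair sign is

$$
\iota(\nu)=\tfrac12\sum_\pm(1\pm\nu)\log(1\pm\nu),\qquad\text{and}\qquad \nu^2/2\le\iota(\nu)\le\nu^2/2+\nu^4.
$$

The chain rule for divergence gives

$$
E\Lambda_\delta(Y)-E\Psi(Y,\mathbf X)=\sum_jE\iota(\nu_j)\ge\tfrac12\sum_jE\nu_j^2. \tag{S5}
$$

We realize these variables from independent uniform variables $U_0,V_1,\dots,V_L$. Set $Y=q(U_0)$, and let $\omega_j=1$ exactly when $V_j\le(1+\nu_j)/2$. Define a second sign by letting $\zeta_j=1$ exactly when $V_j\le1/2$. Let $\mathcal F_j$ be generated by $U_0,V_1,\dots,V_j$. Then $\zeta_j$ is a fair sign independent of $\mathcal F_{j-1}$, and

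$$
E(|\omega_j-\zeta_j|\mid\mathcal F_{j-1})=|\nu_j|. \tag{S6}
$$

*Step 2: evolution of the rank.* Starting from $\mathbf g_L=\mathbf g$, define deterministic functions for $j=L,\dots,1$ by

$$
h_j=\mathbf e_j^\top\mathbf g_j,\qquad \chi_j^\pm(\tau)=\tau\pm\delta\int_0^\tau h_j,\qquad \mathbf g_{j-1}=\tfrac12\sum_\pm\mathbf g_j\circ(\chi_j^\pm)^{-1}.
$$

If $\|\mathbf g_j\|\le B$ and $\int\mathbf g_j=\mathbf 0$, then $\chi_j^\pm$ are increasing bi-Lipschitz bijections of $[0,1]$. Their derivatives average to one, so $\mathbf g_{j-1}$ again has these two properties. The recursion is therefore well defined.

Going forward, set $U_j=(\chi_j^{\zeta_j})^{-1}(U_{j-1})$. If $U_{j-1}$ is uniform, then $\Pr(U_j\le\tau,\ \zeta_j=\pm1)=\chi_j^\pm(\tau)/2$. By induction, every $U_j$ is uniform, and

$$
E(\zeta_j\mid U_j)=\delta h_j(U_j). \tag{S7}
$$

By the definition of $\mathbf g_{j-1}$, the sequence $\mathbf g_j(U_j)$ is an $(\mathcal F_j)$-martingale. We apply (S4) with $U=U_L$ and bound both terms using

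$$
\mathcal E=\delta^2\sum_{j=1}^L\int_0^1h_j^2 .
$$

*Step 3: the first term of (S4).* Let $\sigma_j(\tau)=E[(\tau-1\{U_j\le\tau\})Y]$. By (S1), $\sigma_0=\sigma_Y$. Since $\zeta_j$ is independent of $(Y,U_{j-1})$ and $\chi_j^+(\tau)+\chi_j^-(\tau)=2\tau$,

$$
\sigma_j=\tfrac12\sum_\pm\sigma_{j-1}\circ\chi_j^\pm .
$$

Thus $\sigma_j$ is positive and bounded on $(0,1)$. Jensen's inequality with the weights $(1\pm\delta h_j)/2$ gives

$$
\log\sigma_j\ge\tfrac12\sum_\pm(1\pm\delta h_j)\log(\sigma_{j-1}\circ\chi_j^\pm)-\iota(\delta h_j).
$$

Because $1\pm\delta h_j$ is the derivative of $\chi_j^\pm$, integration yields $\int\log\sigma_j\ge\int\log\sigma_{j-1}-\int\iota(\delta h_j)$. Sum over $j$ and use $x\ge1+\log x$ to obtain

$$
\int_0^1w\sigma_L\ge1+\int_0^1\log w+\mathcal H(Y)-\mathcal E/2-kB^4\delta^2. \tag{S8}
$$

*Step 4: the second term of (S4).* By the martingale property and (S7),

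$$
E[\mathbf g(U_L)^\top\mathbf X]=\delta\sum_jE[h_j(U_j)\omega_j]=\mathcal E+\delta\sum_jE[h_j(U_j)(\omega_j-\zeta_j)].
$$

Write $h_j(U_j)=\mu_j+\zeta_jd_j$, with $\mu_j$ and $d_j$ measurable for $\mathcal F_{j-1}$. Then $|\mu_j|\le B$ and $E(\mu_j^2+d_j^2)=\int h_j^2$. The term $\zeta_jd_j$ is one coordinate of the $j$th martingale increment. Hence $\sum_jEd_j^2\le B^2$, and so $\sum_jE|d_j|\le B\sqrt L$. By (S6),

$$
\delta\,|E[h_j(U_j)(\omega_j-\zeta_j)]|\le\delta E[(|\mu_j|+|d_j|)\,|\nu_j|]
\le\tfrac12E\nu_j^2+\tfrac12\delta^2\int_0^1h_j^2+\delta^2B\,E|d_j|.
$$

Consequently,

$$
E[\mathbf g(U_L)^\top\mathbf X]\ge\mathcal E/2-\tfrac12\sum_jE\nu_j^2-\sqrt k\,B^2\delta. \tag{S9}
$$

Combine (S4), (S5), (S8) and (S9). The terms in $\mathcal E$ and in $\nu_j$ cancel, leaving

$$
E\Lambda_\delta(Y)\ge\mathcal H(Y)+1+\int_0^1\log w-kB^4\delta^2-\sqrt k\,B^2\delta.
$$

Let $\delta\to0$. ∎

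We use the lemma on the grid of Section S1. For $\vartheta=(w_j,a_j,\mathbf b_j)_{j\le M}$ with $w_j>0$, put

$$
\Psi_\vartheta(y,\mathbf x)=\frac1M\sum_jw_j\rho_{\tau_j}(y-a_j-\mathbf b_j^\top\mathbf x),\qquad \Lambda_\vartheta(y)=-\log Ee^{-\Psi_\vartheta(y,\mathbf G)}.
$$

On cell $j$, take $w=w_je^{-\ell}$, $a=a_j$ and $\mathbf b=\mathbf b_j$. Then $\Psi\le\Psi_\vartheta$ by (S2), so Lemma 1 gives

$$
E\Lambda_\vartheta(Y)\ge\mathcal H(Y)+1+\frac1M\sum_j\log w_j-\ell_M. \tag{S10}
$$

*Proof of Theorem 1.* After an affine change of $\mathbf X$, we may take $\gamma$ to be standard normal. Let $D$ denote the divergence in the theorem, and assume that it is finite. The function $\exp(\Lambda_\vartheta-\Psi_\vartheta)$ is a probability density with respect to $P_Y\otimes\gamma$. Nonnegativity of divergence therefore gives

$$
D\ge E\Lambda_\vartheta(Y)-E\Psi_\vartheta(Y,\mathbf X).
$$

Take any $t_j>\sigma_{Y\mid\mathbf X}(\tau_j)$. Choose $(a_j,\mathbf b_j)$ with expected check loss at most $t_j$, and set $w_j=1/t_j$. Then $E\Psi_\vartheta(Y,\mathbf X)\le1$, and (S10) yields

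$$
D\ge\mathcal H(Y)-\frac1M\sum_j\log t_j-\ell_M .
$$

Let $t_j\downarrow\sigma_{Y\mid\mathbf X}(\tau_j)$. These limits are positive because $D<\infty$. Apply (S3) and let $M\to\infty$.

Taking $\gamma=P_{\mathbf X}$ gives (3.1). Under joint normality, both sides of (3.1) equal $-\frac12\log(1-R^2)$, where $R$ is the multiple correlation coefficient. ∎

### S3. Proofs of Theorem 2 and Corollary 1

Center all variables. If $Y$ has an everywhere positive density $f_Y$, define

$$
T_Y(y)=\frac{E[Y1\{Y>y\}]}{f_Y(y)},\qquad \mathcal J(Y)=E\frac1{T_Y(Y)}.
$$

Here $T_Y$ is the Stein kernel. By (S1), $T_Y(q(\tau))=\sigma_Y(\tau)/f_Y(q(\tau))>0$. If $V=Y+Y'$ with $Y'$ independent of $Y$, conditioning on $Y'$ gives

$$
E[Y1\{V>x\}]=E[(T_Yf_Y)(x-Y')]=f_V(x)\,E[T_Y(Y)\mid V=x]. \tag{S11}
$$

Now let $Y$ be any integrable, nonconstant variable, and let $Y^t=Y+\sqrt t\,G$. For $t>0$, the function $(t,a)\mapsto E\rho_\tau(Y^t-a)$ is smooth. Its derivative in $t$ is $f_{Y^t}(a)/2$, and its second derivative in $a$ is $f_{Y^t}(a)>0$. By the envelope theorem,

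$$
\partial_t\log\sigma_{Y^t}(\tau)=\frac1{2\,T_{Y^t}(q_t(\tau))},
$$

where $q_t$ is the quantile function of $Y^t$. Since $\sigma_{Y^t}(\tau)$ is continuous at $t=0$, Tonelli's theorem gives an analogue of de Bruijn's identity:

$$
\mathcal H(Y^t)-\mathcal H(Y)=\frac12\int_0^t\mathcal J(Y^u)\,du. \tag{S12}
$$

*Proof of Theorem 2(a).* Consider only sets with $\alpha_A>0$. Put

$$
V=\sum_iY_i,\qquad V_A=\sum_{i\in A}Y_i,\qquad \lambda_A=\frac{\mathcal N(V_A)}{\sum_{A'}\alpha_{A'}\mathcal N(V_{A'})},
$$

so that $\sum_A\alpha_A\lambda_A=1$. If some $\lambda_A>1$, the claim follows from $\mathcal N(V)\ge\mathcal N(V_A)$. Assume that all $\lambda_A\le1$.

Let $B$ be an independent Brownian motion, and set $\tilde V^t=V+B_t$ and $\tilde V_A^t=V_A+B_{\lambda_At}$. Each $\tilde V_A^t$ is independent of $\tilde V^t-\tilde V_A^t$. Moreover, $\sum_A\alpha_AV_A=V$ and $E(B_{\lambda_At}\mid V,B_t)=\lambda_AB_t$, so

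$$
E\Big(\sum_A\alpha_A\tilde V_A^t\,\Big|\,\tilde V^t\Big)=\tilde V^t.
$$

Write $T_A=T_{\tilde V_A^t}(\tilde V_A^t)$. By (S11), for $t>0$,

$$
T_{\tilde V^t}(\tilde V^t)=E\Big(\sum_A\alpha_AT_A\,\Big|\,\tilde V^t\Big).
$$

The Cauchy–Schwarz inequality gives $1\le(\sum_A\alpha_AT_A)(\sum_A\alpha_A\lambda_A^2/T_A)$. With Jensen's inequality, this yields

$$
\mathcal J(\tilde V^t)\le\sum_A\alpha_A\lambda_A^2\,\mathcal J(\tilde V_A^t).
$$

By (S12), the function

$$
F(t)=\mathcal H(\tilde V^t)-\sum_A\alpha_A\lambda_A\,\mathcal H(\tilde V_A^t/\sqrt{\lambda_A})
$$

is therefore nonincreasing. By scaling and $W_1$-continuity, each check entropy here equals $\frac12\log t+\mathcal H(G)+o(1)$ as $t\to\infty$. Thus $F(t)\to0$, and $F(0)\ge0$. Equivalently,

$$
\log\mathcal N(V)\ge\sum_A\alpha_A\lambda_A\log\frac{\mathcal N(V_A)}{\lambda_A}=\log\sum_A\alpha_A\mathcal N(V_A).
$$

The two special cases use weight one on singletons, and weight $1/(d-1)$ on sets of size $d-1$. ∎

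*Proof of Theorem 2(b).* Write $Y=Y_1$, $\mathcal J_t=\mathcal J(Y^t)>0$ and $\mathcal N_t=\mathcal N(Y^t)$. Realize $Y^{t+u}$ as $Y^t$ plus an independent $N(0,u)$ variable, whose Stein kernel is the constant $u$. By (S11),

$$
T_{Y^{t+u}}(Y^{t+u})=E[T_{Y^t}(Y^t)\mid Y^{t+u}]+u.
$$

Hence $\mathcal J_{t+u}\le E[1/\{T_{Y^t}(Y^t)+u\}]\le\mathcal J_t$. With (S12), this shows that $\mathcal J_t$ is finite for all $t>0$. Concavity of $x\mapsto x/(1+ux)$ then gives $\mathcal J_{t+u}\le\mathcal J_t/(1+u\mathcal J_t)$. Therefore

$$
\frac{\mathcal N_{t+u}}{\mathcal N_t}=\exp\Big(\int_0^u\mathcal J_{t+z}\,dz\Big)\le1+u\mathcal J_t\le\frac{\mathcal J_t}{\mathcal J_{t+u}}.
$$

By (S12), $\mathcal N_t$ is locally absolutely continuous with derivative $\mathcal N_t\mathcal J_t$ almost everywhere. The last display shows that this positive function is nonincreasing. ∎

*Proof of Theorem 2(c).* Realize $Y_1$ as $q(\Phi(G))$. Jensen's inequality, (S1) and Fubini's theorem give

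$$
\mathcal N(Y_1)^{1/2}=\exp\int_0^1\log\frac{\sigma_{Y_1}}{\sigma_G}\le\int_0^1\frac{\sigma_{Y_1}}{\sigma_G}=\int_{\mathbb R}E[Y_11\{G>z\}]\,dz=E(Y_1G).
$$

The last term is at most $\operatorname{Var}(Y_1)^{1/2}$, with equality only if $Y_1$ is proportional to $G$. Normal variables give equality by the definition of $\mathcal N$. ∎

*Proof of Corollary 1.* The lower bound is Theorem 2(a) for $\epsilon$ and $\sqrt v\,G$. The upper bound is (3.1) with $Y=\epsilon+\sqrt v\,G$ and $X=G$, because $\mathcal H(Y\mid X)\le\mathcal H(\epsilon)$. The comparison with $\Gamma_{\rm LS}$ follows from Theorem 2(c).

Finally, suppose that $\epsilon$ has finite variance and Shannon entropy power $\mathcal N_{\rm Sh}>0$. Since the normal law maximizes differential entropy for a given variance,

$$
\Gamma_{\rm MI}(v)\le\tfrac12\log[\{v+\operatorname{Var}(\epsilon)\}/\mathcal N_{\rm Sh}].
$$

Compare this with the lower bound on $\Gamma(v)$ and let $v\to\infty$ to get $\mathcal N_{\rm Sh}\le\mathcal N(\epsilon)$. ∎

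### S4. Proof of Theorem 3

By affine invariance, assume that the entries of $\mathbb X$ are independent standard normal, that $\mathbf y$ has median zero, and that $N^{-1}\sum_i|y_i|=1$. Then $\min(\tau,1-\tau)\le\sigma_{\mathbf y}(\tau)\le1$, so $-2\le\mathcal H(\mathbf y)\le0$.

Let $\Omega$ be the event in the theorem. It depends only on the column space of $\mathbb X$, which is independent of $\mathbb X^\top\mathbb X$. The event $\Omega_1=\{\|\mathbb X\|_{\rm op}\le4\sqrt N\}$ has probability at least $1/2$, because $E\|\mathbb X\|_{\rm op}\le\sqrt N+\sqrt k$. Hence $\Pr(\Omega)\le2\Pr(\Omega\cap\Omega_1)$.

For $\boldsymbol\theta=(a,\mathbf b)$, let $|\boldsymbol\theta|_N=N^{-1}\sum_i|a+\mathbf b^\top\mathbf X_i|$. On $\Omega_1$, we have $|\boldsymbol\theta|_N\le5\|\boldsymbol\theta\|$. Put $\delta=e^{-x}M^{-C_0}$ for a large absolute constant $C_0$, and let

$$
\Omega_2=\{|\boldsymbol\theta|_N\ge\delta\|\boldsymbol\theta\|\text{ for all }\boldsymbol\theta\}.
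$$

*Step 1: nearly singular designs.* On $\Omega_1\setminus\Omega_2$, some point of a fixed $\delta$-net of the unit sphere has $|\boldsymbol\theta|_N\le6\delta$. This point has $\|\mathbf b\|\ge1/8$, since otherwise $|\boldsymbol\theta|_N\ge|a|-4\|\mathbf b\|>0.4$. For such a point, the variables $a+\mathbf b^\top\mathbf X_i$ are independent with densities bounded by 4. An $\ell_1$ ball of radius $6\delta N$ in $\mathbb R^N$ has volume at most $(12e\delta)^N$. Therefore

$$
\Pr(\Omega_1\setminus\Omega_2)\le(3/\delta)^{k+1}(48e\delta)^N\le\exp\{-Nx+Ck(x+\log M)\}. \tag{S13}
$$

*Step 2: discretization.* Work on $\Omega\cap\Omega_1\cap\Omega_2$. Let $\hat{\boldsymbol\theta}_j$ be a regression quantile at level $\tau_j$, with average loss $\hat\sigma_j\le1$. Since $|u|/(2M)\le\rho_{\tau_j}(u)\le|u|$, we have $|\hat{\boldsymbol\theta}_j|_N\le3M$, and hence $\|\hat{\boldsymbol\theta}_j\|\le3M/\delta$. The same inequality shows that the $\hat\sigma_j$ are within a factor $2M$ of one another.

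Let $h=\mathcal H(\mathbf y)-x+\ell_M$. By (S3), the geometric mean of the $\hat\sigma_j$ is at most $e^h$. Multiply them by a common factor to get $t_j\ge\hat\sigma_j$ with geometric mean exactly $e^h$. If the $\hat\sigma_j$ vanish, take $t_j=e^h$. Then $|\log t_j+x|\le C_1\log M$ for an absolute constant $C_1$. We choose $C_0$ large enough that this implies $5\delta\le t_j/M$.

Replace $\hat{\boldsymbol\theta}_j$ by a nearest point $(a_j,\mathbf b_j)$ of a fixed $\delta$-net of the ball of radius $3M/\delta$. Let $\log w_j$ be $-\log t_j$ rounded down to a multiple of $1/M$. The resulting $\vartheta$ satisfies

$$
\frac1M\sum_j\log w_j\ge-h-\frac1M,\qquad \frac1N\sum_i\Psi_\vartheta(y_i,\mathbf X_i)\le1+\frac1M. \tag{S14}
$$

It belongs to a deterministic set of cardinality at most

$$
\{(9M/\delta^2)^{k+1}(2C_1M\log M+2)\}^M\le\exp\{CMk(x+\log M)\}.
$$

*Step 3: the union bound.* Fix $\vartheta$ satisfying the first inequality of (S14). By Markov's inequality and the independence of the rows, the second inequality has probability at most

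$$
\exp\Big\{N+\frac NM-\sum_i\Lambda_\vartheta(y_i)\Big\}\le\exp\{-N(x-2\ell_M-2/M)\}.
$$

Here we applied (S10) to the empirical distribution of $\mathbf y$. Summing over $\vartheta$ and adding (S13) proves the theorem. ∎

### S5. Proof of Theorem 4

For zero-sum $\boldsymbol\beta$, we have $\mathbf Z_{it}^\top\boldsymbol\beta=\boldsymbol\xi_{it}^\top\boldsymbol\beta$. Let $\Xi$ be the $N\times p$ matrix with rows $\boldsymbol\xi_{it}^\top$, and let $\boldsymbol\epsilon$ be the vector of errors. For $A\subset S_0$, define

$$
\mathbf y_A=\boldsymbol\epsilon+\Xi_A\boldsymbol\beta_{0,A}=\boldsymbol\epsilon+b_A\mathbf G_A,\qquad b_A=\|\boldsymbol\beta_{0,A}\|.
$$

Here $\mathbf G_A$ is standard normal in $\mathbb R^N$ and independent of $\boldsymbol\epsilon$. For $A=\emptyset$, use any such vector. All bounds below are uniform over $\mathcal B_n$.

*Proof of (a).* We first show that

$$
\max_{A\subset S_0}|\mathcal H(\mathbf y_A)-\mathcal H(\epsilon)-\Gamma(b_A^2)|=o_p(1). \tag{S15}
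$$

Let $D_A$ be the $W_1$ distance between the empirical law of the $N$ coordinate pairs of $(\boldsymbol\epsilon,\mathbf G_A)$ and the law of $(\epsilon,G)$. The conditional mean $E(D_A\mid\boldsymbol\epsilon)$ does not depend on $A$. It is $o_p(1)$, by the law of large numbers in $W_1$ applied to each visit. Given $\boldsymbol\epsilon$, the distance $D_A$ is an $N^{-1/2}$-Lipschitz function of $\mathbf G_A$. Gaussian concentration gives, for every $u>0$,

$$
\Pr\{\max_AD_A>E(D_\emptyset\mid\boldsymbol\epsilon)+u\}\le2^se^{-Nu^2/2}\to0,
$$

because $s=o(N)$. Furthermore,

$$
|\sigma_{\mathbf y_A}-\sigma_{\epsilon+b_AG}|\le(1+b_A)D_A,\qquad \sigma_{\epsilon+b_AG}\ge\max(\sigma_\epsilon,\,b_A\sigma_G).
$$

At each fixed level, the ratio $\sigma_{\mathbf y_A}/\sigma_{\epsilon+b_AG}$ therefore tends to one in probability, uniformly in $A$. Now (S3), with $M$ arbitrarily large, gives (S15).

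Put $\lambda=\log(p/s)/N$, so that $s\lambda\to r$. For a candidate $S$, let $A=S_0\setminus S$, $l=|A|$ and $k=|S\setminus S_0|$. Express the fit in terms of $\Xi_S$, drop the zero-sum constraint, and subtract the part of the signal supported on $S$. This gives

$$
\int_0^1\log\hat\sigma_S\ge\mathcal H(\mathbf y_A\mid\Xi_S).
$$

The matrix $\Xi_S$ is independent of $\mathbf y_A$. With probability tending to one, all the vectors $\mathbf y_A$ are nonconstant.

Fix $0<\eta<(c-1)/2$, and fix $M$ with $C\log(M)/M\le\eta/4$. Apply Theorem 3 conditionally on a nonconstant $\mathbf y_A$, with $|S|\le\kappa=o(N)$ columns and $x=(1+\eta)k\lambda+\eta$. For large $n$, uniformly in $S$, the resulting bound is at most $\exp\{-N(k\lambda+\eta/2)\}$. The number of candidates with a given $k$ is at most

$$
2^s\binom pk\le(2e)^s(p/s)^k=(2e)^se^{Nk\lambda}.
$$

Since $(\kappa+1)(2e)^se^{-N\eta/2}\to0$, with probability tending to one every candidate satisfies

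$$
\int_0^1\log\hat\sigma_S\ge\mathcal H(\mathbf y_A)-(1+\eta)k\lambda-\eta .
$$

By Theorem 2(b), $\Gamma$ is increasing and concave, and $\Gamma(0)=0$. As $b_A^2\ge lv/s$, it follows that $\Gamma(b_A^2)\ge(l/s)\Gamma(v)$. Also, $\int_0^1\log\hat\sigma_{S_0}\le\mathcal H(\mathbf y_\emptyset)$. Together with (S15), these bounds show that, with probability tending to one, for all candidates,

$$
\mathrm{GIC}(S)-\mathrm{GIC}(S_0)\ge\frac ls\{\Gamma(v)-s\phi_n\}+\frac ks\{s\phi_n-(1+\eta)s\lambda\}-3\eta.
$$

Since $s\phi_n\to cr$, both expressions in braces are eventually at least a positive constant $c_0$ that does not depend on $\eta$. The left side is nonpositive at $\hat S$, so $|\hat S\,\triangle\,S_0|=k+l\le3\eta s/c_0$. As $\eta$ is arbitrary, (a) follows. ∎

We prove (c) next, because (b) uses its argument.

*Proof of (c).* Draw $S_0$ uniformly from the sets of size $s$. Give its first $s/2$ elements the coefficient $\sqrt{v/s}$ and the others $-\sqrt{v/s}$. Each coordinate of $\Xi\boldsymbol\beta_0$ is $N(0,v)$. Since the errors are independent, the response vector $\mathbf Y$ satisfies

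$$
I(S_0;\mathbf Y,\Xi)=I(S_0;\mathbf Y\mid\Xi)\le I(\Xi\boldsymbol\beta_0;\mathbf Y)\le N\,\Gamma_{\rm MI}(v).
$$

Let $0<\eta<1$. If the data were independent of $S_0$, the event $\{|\tilde S\,\triangle\,S_0|\le\eta s\}$ would have probability at most

$$
\pi_0=\sum_{j\le\eta s}\binom pj\Big/\binom ps\le\exp\{-(1-\eta)s\log(p/s)+s\}.
$$

Let $\pi$ be its actual probability. The data processing inequality gives Fano's bound $\pi\log(1/\pi_0)\le N\Gamma_{\rm MI}(v)+\log2$. Thus

$$
\limsup\pi\le\frac{\Gamma_{\rm MI}(v)}{(1-\eta)r}, \tag{S16}
$$

which is less than one for small $\eta$. ∎

*Proof of (b).* Draw $S_0$ and the coefficients as above. Then multiply the coefficients by $e^\theta$, where $\theta$ is independent and uniform on $[0,\eta]$. The resulting vector still belongs to $\mathcal B_n$.

Project the data onto the orthogonal complement of the constant vector in $\mathbb R^N$. The projected $\Xi$ has a rotation invariant law. A least squares selector is unchanged by a common rotation of the projected response and design, and by rescaling the response. Given $S_0$, $\theta$ and a nonconstant $\boldsymbol\epsilon$, its distribution therefore depends only on $S_0$ and $\theta-\log\hat\varsigma$, where $\hat\varsigma^2$ is the sample variance of the errors.

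By the law of large numbers, $\hat\varsigma^2\to\operatorname{Var}(\epsilon)$ in probability. Hence the law of $\theta-\log\hat\varsigma$ converges in total variation to that of $\theta-\frac12\log\operatorname{Var}(\epsilon)$. The limit is the same for independent normal errors of equal variance. The success probability of the selector thus differs by $o(1)$ from its value under those normal errors.

For normal errors, the bound leading to (S16), applied conditionally on $\theta$, shows that the upper limit of this probability is at most

$$
\frac{\Gamma_{\rm LS}(e^{2\eta}v)}{(1-\eta)r}.
$$

This is less than one for small $\eta$. ∎

## References

Artstein S, Ball K, Barthe F, and Naor A (2004). Solution of Shannon's problem on the monotonicity of entropy. Journal of the American Mathematical Society 17, 975–982.

Borell C (2000). Diffusion equations and geometric inequalities. Potential Analysis 12, 49–71.

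Cacoullos T, Papathanasiou V, and Utev SA (1994). Variational inequalities with examples and an application to the central limit theorem. The Annals of Probability 22, 1607–1618.

Carlier G, Chernozhukov V, and Galichon A (2016). Vector quantile regression: an optimal transport approach. The Annals of Statistics 44, 1165–1192.

Chernoff H and Savage IR (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. The Annals of Mathematical Statistics 29, 972–994.

Costa MHM (1985). A new entropy power inequality. IEEE Transactions on Information Theory 31, 751–760.

Courtade TA, Fathi M, and Pananjady A (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 55, 777–790.

Cover TM and Thomas JA (2006). Elements of Information Theory, 2nd edition. Wiley.

Dembo A (1989). Simple proof of the concavity of the entropy power with respect to added Gaussian noise. IEEE Transactions on Information Theory 35, 887–888.

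Du C, Li L, Ma H, and Zheng Q (2026). A unified coordinate descent framework for penalized longitudinal log-contrast quantile regression. arXiv:2611.07379.

Fan J and Zhou W-X (2016). Guarding against spurious discoveries in high dimensions. Journal of Machine Learning Research 17.

Gross L (1975). Logarithmic Sobolev inequalities. American Journal of Mathematics 97, 1061–1083.

Gutenbrunner C and Jurečková J (1992). Regression rank scores and regression quantiles. The Annals of Statistics 20, 305–330.

Jacobson T, Ham D, and Sherwood B (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Koenker R and Bassett G (1978). Regression quantiles. Econometrica 46, 33–50.

Koenker R and Machado JAF (1999). Goodness of fit and related inference processes for quantile regression. Journal of the American Statistical Association 94, 1296–1310.

Lapidoth A (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. IEEE Transactions on Information Theory 42, 1520–1529.

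Lee ER, Noh H, and Park BU (2014). Model selection via Bayesian information criterion for quantile regression models. Journal of the American Statistical Association 109, 216–229.

Lehec J (2013). Representation formula for the entropy and functional inequalities. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 49, 885–899.

Lin W, Shi P, Feng R, and Li H (2014). Variable selection in regression with compositional covariates. Biometrika 101, 785–797.

Ma H, Zheng Q, Zhang Z, Lai H, and Peng L (2023). Globally adaptive longitudinal quantile regression with high dimensional compositional covariates. Statistica Sinica 33.

Madiman M and Barron A (2007). Generalized entropy power inequalities and monotonicity properties of information. IEEE Transactions on Information Theory 53, 2317–2329.

Madiman M and Ghassemi F (2019). Combinatorial entropy power inequalities: a preliminary study of the Stam region. IEEE Transactions on Information Theory 65, 1375–1386.

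Reeves G, Xu J, and Zadik I (2019). The all-or-nothing phenomenon in sparse linear regression. Proceedings of the 32nd Conference on Learning Theory.

Scarlett J and Cevher V (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Transactions on Information Theory 63, 593–620.

Shannon CE (1948). A mathematical theory of communication. Bell System Technical Journal 27, 379–423 and 623–656.

Stam AJ (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2, 101–112.

Stein C (1986). Approximate Computation of Expectations. Institute of Mathematical Statistics.

Zheng Q, Peng L, and He X (2015). Globally adaptive quantile regression with ultra-high dimensional data. The Annals of Statistics 43, 2225–2258.
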